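# Crossing a Hostile Path with an Unlimited Fleet Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaczmarczyk, Schierreich, Tanujaya, and Xu recently introduced a planning model in which identical assets cross a graph whose traps eliminate one asset and then need time to reload. They placed the problem in NP when the assets are listed one by one. We study the feasibility question behind the model: can any fleet, however large, bring a single asset to the target? We prove that this question is PSPACE-complete even if the graph is a path and all reload times are written in unary. It is also PSPACE-complete on graphs of bounded pathwidth in which every reload time is one, whereas trees with unit reload times are easy. Consequently, once the fleet size is written in binary, the original problem is PSPACE-complete on both hard classes, already with the goal of one survivor.

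## 1 Introduction

A relief agency has one road to a besieged town. Checkpoints along the road seize trucks, and each seizure keeps a checkpoint occupied for a known time. The agency can obtain as many trucks as it wants and faces no deadline. Before asking how to lose few trucks, it needs to know whether any truck can arrive at all.

Kaczmarczyk et al. [8] model such situations by a graph with reloading traps. Their problem, ROUTING PLAN, asks whether $k$ out of $m$ identical assets can reach a target. They prove NP-hardness on trees, but also identify two sources of simplicity. First, optimal plans have polynomial length, which puts the problem in NP and separates it from the PSPACE-complete game *Lemmings*. Second, for paths they propose a greedy strategy, *run-wait-sacrifice*, on which their other algorithms build.

Their bound on the plan length is polynomial in $m$. Identical assets, however, are described by one number, and the fleet needed for a single crossing can be exponential in the size of the graph. The bound therefore leaves open how hard it is to tell a passable environment from an impassable one. One might expect this to be easy, since an unlimited fleet makes sacrifices free and a path offers no choice of route.

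**Our Contribution.** We determine the complexity of this question, which we call CROSSING.

- CROSSING is PSPACE-complete on paths, even with unary reload times (Theorem 1).
- It is PSPACE-complete on graphs of bounded pathwidth, even if every reload time is one (Theorem 2). On trees with unit reload times, it takes linear time (Proposition 1).
- On both hard classes, ROUTING PLAN with $m$ in binary is PSPACE-complete for $k=1$. It has no polynomial-time approximation within any factor unless P = PSPACE (Corollary 1).

Thus a row of static traps can simulate an arbitrary polynomial-space computation. Our construction stores bits as waiting assets and encodes instructions as the lengths of convoys. It then uses time to impose an exact budget on an unlimited fleet. The result conflicts with the optimality of run-wait-sacrifice asserted in [8, Theorem 3]. Example 1 shows that this strategy can indeed fail.

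## 2 Related Work

**Hostile Environments.** The closest work is [8]. Its reductions limit the fleet, so that wasted assets cannot be replaced. This tool is unavailable for CROSSING. We use none of the theorems of [8], but we borrow two of its ideas. Our converters are its destruction gadgets, and its batch gadget already halves a stream with a unit-reload trap.

**Multi-Agent Path Finding.** Without traps, feasibility on undirected graphs is decidable in polynomial time [9], and anonymous agents can be routed by network flows [13]. Optimization is hard already on trees [4]. Feasibility becomes PSPACE-complete when agents have geometric extent [14].

**Video Games.** Viglietta [11] proved that *Lemmings*, which also contains reloading traps, is PSPACE-complete. His reduction stores information by building and digging terrain in two dimensions. Our assets can do neither.

**Reconfiguration.** Both reductions start from a word reconfiguration problem of Wrochna [12]. The first passes through a special case of reachability in 1-safe Petri nets, whose general form is known to be PSPACE-complete [1, 7]. The second simulates mutually exclusive tokens, in the spirit of token sliding [5].

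**Perpetual Scheduling.** Recurring deadlines make cyclic UAV routing [6] and pinwheel scheduling with binary periods [2] PSPACE-complete. There, deadlines are part of the input and the schedule must last forever. In CROSSING, the planner may start over at any time and needs to succeed only once.

## 3 The Model

We follow [8]. An *environment* is an undirected graph $G$ with a start $s$, a target $t$, and a set of *traps* among the other vertices. Each trap $r$ has an integer *reload time* $c(r)\ge1$. Vertices without a trap are *safe*.

At time $0$, all assets are at $s$. In each step, every asset stays put or moves to a neighbor. Assets never return to $s$ or leave $t$, and every other vertex holds at most one asset at a time.

A trap $r$ *fires* at time $j$ if it is occupied at time $j$ and did not fire at any of the times $j-c(r),\dots,j-1$. Its occupant, the *victim*, is gone at time $j+1$. The times $j,\dots,j+c(r)$ form a *window*, during which $r$ is *busy*. A trap that is occupied and does not fire is *live*, and so is its occupant. Thus $r$ is live at most $c(r)$ times per window.

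> **CROSSING**
> *Input:* An environment.
> *Question:* Is there a number $m$ and a plan for $m$ assets in which some asset reaches $t$?

**Remark 1.** Only an elimination starts a reload, as in the description, examples, and proofs of [8]. (Read literally, their Condition 5 would let every visit restart it.) They also require that no step be idle and that all assets eventually arrive or be eliminated. Our impossibility arguments do not use these two requirements, and the plans we construct satisfy them. So our results hold with or without them.

**Example 1.** Write a trap as its reload time and a safe vertex as $\circ$, and consider the path
$$s\quad 2\quad\circ\quad\circ\quad\circ\quad4\quad3\quad2\quad1\quad t.$$
Five assets suffice to fill the three safe vertices. A sixth fires the first trap again, and two more follow it. Now five consecutive assets enter the last four traps, and one survives. Run-wait-sacrifice, with the waiting rule of [8, Claim 3], advances as soon as the leader has three followers. It sends groups of at most four, and nobody survives.

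## 4 Polynomial Space

**Observation 1.** *CROSSING, and ROUTING PLAN with all numbers in binary, are in PSPACE.*

*Proof.* A configuration consists of the occupied vertices and the remaining reload times. For ROUTING PLAN, add counters for the assets at $s$ and $t$. Guess the plan step by step and apply Savitch's theorem [10]. ∎

Let $H=(\Sigma,E)$ be a digraph, possibly with loops. An *$H$-word* is a word over $\Sigma$ in which every two consecutive symbols form an arc. We use one external hardness result.

**Fact 1** (Wrochna [12, Theorem 3]). *There is a fixed $H$ for which the following is PSPACE-complete. Given $H$-words $a,b$ of equal length, decide whether $a$ can be turned into $b$ by changing one symbol at a time, passing only through $H$-words.*

In CUBE WALK, we are given vectors $u_1,\dots,u_S\in\{-1,0,1\}^N$, one of which is zero. We ask whether repeatedly adding such vectors can lead from the all-ones vector $\mathbf1$ to $\mathbf0$ without leaving $\{0,1\}^N$.

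**Lemma 1.** *CUBE WALK is PSPACE-hard.*

*Proof.* Given $a$ and $b$, create a coordinate $(i,p)$ for each position $i$ and symbol $p$. Create a coordinate $(i,p,q)$ for each non-final position $i$ and each $(p,q)\notin E$. Add two extra coordinates.

Let $e(i,p)$ be the indicator vector of $(i,p)$, all $(i,p,\cdot)$, and all $(i-1,\cdot,p)$. For a word $x$, let $[x]$ be $\sum_i e(i,x_i)$ with the first extra coordinate set to $1$. Then $[x]$ is a 0/1 vector exactly when $x$ is an $H$-word, and $[x]\le[y]$ implies $x=y$. Our vectors are $[a]-\mathbf1$, $-[b]$, and all differences $e(i,p)-e(i,q)$.

The first nonzero step from $\mathbf1$ leads to $[a]$ or to $\mathbf1-[b]$. On a vector $[x]$ or $\mathbf1-[x]$, the differences perform exactly the legal changes of one symbol of $x$. Because of the extra coordinates, the only other step available from $[x]$ is $-[b]$, which requires $x=b$. Likewise, the only other step from $\mathbf1-[x]$ is $[a]-\mathbf1$, which requires $x=a$. Both lead to $\mathbf0$. As changes are reversible, $\mathbf0$ is reachable exactly when $a$ can be turned into $b$. ∎

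## 5 Paths

**Theorem 1.** *CROSSING is PSPACE-complete, even if $G$ is a path and the reload times are written in unary.*

*Proof.* We reduce from CUBE WALK and call the indices $\sigma\in\{1,\dots,S\}$ *letters*. The path runs from $s$ on the left to $t$ on the right.

**Construction.** Put
$$U=N+1,\qquad K=US,\qquad \lambda=K+NU,\qquad \gamma=10U\lambda\ge20\lambda .$$
For a letter $\sigma$ and $0\le i\le N$, put
$$b_\sigma=\gamma(S+\sigma-1),\qquad \kappa_\sigma=K+U(\sigma-1),$$
$$\delta_\sigma=b_\sigma+\sum_{h=1}^N(U-h)\,u_\sigma(h),\qquad Z_i(\sigma)=\delta_\sigma-U\sum_{h\le i}u_\sigma(h).$$
Direct calculation gives
$$|Z_i(\sigma)-b_\sigma|\le NU,\qquad \sum_{i=0}^N Z_i(\sigma)=Ub_\sigma=\gamma\kappa_\sigma. \tag{1}$$

A *$q$-converter* is a row of traps with reload times $q-1,q-2,\dots,1$. If $q$ consecutive assets march into it, exactly one comes out. Between $s$ and $t$ we place the following parts, in this order.

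1. The *throttle* consists of $d$ traps $r_1,\dots,r_d$ of reload time $1$, with one safe vertex between consecutive traps.
2. The *tank* consists of $A$ safe vertices.
3. Next comes an $\alpha$-converter, where $\alpha=8(\gamma-U)$.
4. The *depot* consists of $D=b_S+\lambda$ safe vertices.
5. The *machine* consists of section $0$, cell $1$, section $1$, …, cell $N$, section $N$. Each *cell* has $U$ safe vertices. *Section* $i$ consists of traps $(i,1),\dots,(i,S)$. Trap $(i,\sigma)$ is the $k$-th trap of the machine for $k=iS+\sigma$, and its reload time is $Z_i(\sigma)-k$.
6. The *buffer* consists of $2\beta-\mu$ safe vertices.
7. Next comes a $\beta$-converter.
8. Last come the *timer* $w$, a trap of reload time $\Lambda\theta-1$, and a trap $r^*$ of reload time $1$.

The machine has $K$ traps and $\lambda$ vertices. By (1), the reload time of $(i,\sigma)$ is within $\lambda$ of $b_\sigma$.

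To fix the remaining parameters, give each asset a *value* according to its location.

| tank | depot | cell $i$ | buffer |
|---|---|---|---|
| $1$ | $\alpha$ | $\alpha+8i$ | $\nu=8\gamma=\alpha+8U$ |

Assets elsewhere have value zero. Choose $A\in[\alpha,\alpha+\nu)$ so that the full tank, depot, and cells have total value $\nu\mu+2$ for an integer $\mu$. Let $\beta$ be the least prime with $\beta\ge4(\mu+D)$, and let $\Lambda=\beta\nu$. The total value $\Phi(j)$ at time $j$ then satisfies
$$0\le\Phi(j)\le2\Lambda+2,$$
with equality on the right when the tank, depot, cells, and buffer are full.

Finally, let $n_0$ be the number of vertices to the right of the throttle. Let $\theta=2^d$ be the least power of two with $\theta\ge100n_0^2$. All these numbers are polynomial in $N$ and $S$.

**Intuition.** The throttle supplies one unit of value every $\theta$ steps. Keeping the timer busy costs exactly that much. Passing $r^*$ requires two further assets at the timer, worth $2\Lambda$, which is almost everything the path can store. A successful plan must therefore take the cells from full to empty without waste. The only waste-free ways to use the machine add one of the vectors $u_\sigma$ to the cells.

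**From a Crossing to a Walk.** Consider any plan. The *net flow* over an edge during a time interval is the number of rightward moves over it minus the number of leftward moves. Flow *into* a part refers to the edge on its left, and flow *out of* it to the edge on its right.

**Claim 1.** *During any $T$ consecutive steps, the net flow into the tank is at most $T/\theta+3$.*

*Proof.* Let $x_i$ and $y_i$ be the net flows into and out of $r_i$. Each departure from $r_i$ needs its own firing, and at most one of these firings precedes the interval. As $r_i$ initially holds at most one asset, $x_i\ge2y_i-2$. Moreover, $x_1\le T$ and $x_{i+1}\le y_i+1$. Induction gives $y_i\le T/2^i+3$. ◀

The *core* traps are those of the machine and the two converters. A time is *quiet* if no core trap is busy. An *episode* is the interval between two consecutive quiet times, possibly a single step. Core traps are empty at both ends of an episode, and each of their windows lies inside one episode.

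**Claim 2.** *After a quiet time, the next one comes within $\theta$ steps.*

*Proof.* Core windows have length at most $n_0$. Covering the next $\theta$ times would thus need at least $\theta/n_0\ge100n_0$ victims. By Claim 1, at most $n_0+4$ are available. ◀

**Claim 3.** *Let $x$ and $y$ be the net flows into and out of a $q$-converter during an episode. Then $x\ge qy$. If equality holds, no asset enters the converter from the right.*

*Proof.* We have $x=y+f$, where $f$ counts the firings in the converter. If $y\le0$, then $x-qy=f+(q-1)|y|\ge0$, and equality means that the converter is never visited.

Let $y\ge1$. A trap with reload time $c$ and net outflow at least $cy$ fires at least $y$ times, so its net inflow is at least $(c+1)y$. By induction from the right, every trap fires at least $y$ times, and $x\ge qy$. In case of equality, the last trap fires exactly $y$ times. Then at most $y$ rightward moves leave it, so there is no leftward move over that edge. ◀

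Fix an episode. Let $\delta$ be the net flow into the machine, $\kappa$ the number of firings in the machine, and $\Delta_i$ the change in the number of assets in cell $i$. Put $z_i=\delta-\sum_{h\le i}\Delta_h$.

**Claim 4.** *We have $\sum_{i=0}^N z_i\le\gamma\kappa$. If equality holds, then $(\Delta_1,\dots,\Delta_N)=Uu_\sigma$ for some letter $\sigma$.*

*Proof.* If $\kappa=0$, no trap of the machine is visited. Then $\delta$ and all $\Delta_i$ vanish, which matches the zero vector. So assume $\kappa\ge1$ and $\sum_i z_i\ge\gamma\kappa$. Since $|z_i-\delta|\le\lambda$,
$$\delta\ge\gamma\kappa/U-\lambda\ge9\lambda. \tag{2}$$

*We first determine all firing counts.* By Claims 1 and 2, the net flow into the $\alpha$-converter is at most $A+4<3\alpha$. By Claim 3, its net outflow is at most $2$. Hence $\delta\le D+2\le b_S+2\lambda$, and (2) gives $\kappa<2K\le2\lambda$.

The net flow out of a trap in section $i$ equals $z_i$ minus the number of firings of the machine's traps up to and including it. It is therefore at least $\delta-3\lambda>0$, so every trap of the machine fires.

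Let $\sigma$ be the least letter with $\delta\le b_\sigma+4\lambda$. For $\sigma'<\sigma$, the net flow out of $(i,\sigma')$ exceeds $b_{\sigma'}+\lambda$, so this trap fires at least twice. Thus $\kappa\ge\kappa_\sigma$. Conversely, (2) gives
$$\kappa\le U(b_\sigma+5\lambda)/\gamma=\kappa_\sigma+\tfrac12 .$$
Hence $\kappa=\kappa_\sigma$. Traps with letters below $\sigma$ fire exactly twice, and all others exactly once. By (2) again, $\delta\ge b_\sigma-\lambda$, so every trap of the machine has net outflow at least $b_\sigma-4\lambda$.

*Next we locate the second firings.* Fix $i$. Let $r=(i,\sigma)$ have reload time $c$, firing time $\tau$, and net outflow $y$. Consider a machine trap $r'$ to the left of $r$ that fires twice.

All rightward departures from $r$ start at times in $[\tau,\tau+c]$, so its net outflow during these steps is at least $y$. Fewer than $\lambda$ vertices follow $r'$ up to and including $r$. Hence $r'$ has net outflow at least $b_\sigma-5\lambda$ during the same steps. It is therefore live at least $b_\sigma-6\lambda$ times in $[\tau,\tau+c-\lambda]$. This exceeds its reload time, which is at most $b_\sigma-\gamma+\lambda$. So both windows of $r'$ meet this interval, and the second starts inside it. In particular, at time $\tau$ the second victim of $r'$ is either to the right of $r$ or on one of the $c$ vertices directly to the left of $r$.

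*Finally, we count the assets on those $c$ vertices at time $\tau$.* None of these vertices is $s$, because $c\le D$. Say that an asset *finishes* where it is eliminated or where it stands when the episode ends. Let $n_\to$ count the assets that are left of $r$ at time $\tau$ and finish right of $r$. Let $n_\leftarrow$ count those that are right of $r$ at time $\tau$ and do not finish right of $r$. Then $y\le n_\to-n_\leftarrow$.

The $n_\to$ assets visit $r$ by time $\tau+c$, so they stand on the $c$ vertices. Let $k'$ be the number of twice-firing machine traps left of $r$. Each of their $k'$ second victims also stands there or is counted by $n_\leftarrow$. Therefore
$$y+k'\le n_\to-n_\leftarrow+k'\le c.$$
With $k=iS+\sigma$, we have $y=z_i-k-k'$ and $c=Z_i(\sigma)-k$. Thus $z_i\le Z_i(\sigma)$.

By (1), these inequalities sum to $\sum_i z_i\le\gamma\kappa$. So all of them are tight, and $\Delta_i=z_{i-1}-z_i=Uu_\sigma(i)$. ◀

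The net flow out of the machine is $z_N-\kappa$. The value lost in the machine is therefore
$$\alpha\delta-\sum_i(\alpha+8i)\Delta_i-\nu(z_N-\kappa)=8\Big(\gamma\kappa-\sum_i z_i\Big).$$
In the notation of Claim 3, the two converters lose $x-\alpha y$ and $\nu(x-\beta y)$, respectively. All three losses are nonnegative. Over an episode,
$$\text{change of }\Phi=(\text{net flow into the tank})-\Lambda\cdot(\text{net flow into }w)-(\text{losses}). \tag{3}$$

Call an episode *clean* if the machine and the $\beta$-converter lose nothing. Any other episode loses at least $8$. In a clean episode, the cells change by some $Uu_\sigma$, and no asset moves left from $w$.

**Claim 5.** *If an asset can reach $t$, then the CUBE WALK instance is solvable.*

*Proof.* Let $j^*+1$ be the first time at which $r^*$ is live. At time $j^*$, there is a victim on $r^*$ and a live asset on $w$. Change the plan so that nobody moves after $j^*$. Let $j_2$ be the first quiet time with $j_2\ge j^*$.

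Let $j_0<j^*$ be the latest time at which $w$ is not busy and the next step belongs to a clean episode. Such a time exists, since time $0$ qualifies. Let $j_1\le j_0$ be the start of that episode. Let $h$ count the firings of $w$ between $j_0$ and $j^*$, and let $\ell$ count the unclean episodes between $j_1$ and $j_2$.

Each time strictly between $j_0$ and $j^*$ lies in one of these $h$ windows or starts a step of an unclean episode. By Claim 2,
$$j^*-j_1\le(1+h\Lambda+\ell)\theta .$$
By Claim 1, the net flow into the tank from $j_1$ to $j_2$ is at most $h\Lambda+\ell+4$.

The net flow into $w$ from $j_1$ to $j_0$ is nonnegative, because that episode is clean. At time $j_0$, the timer is empty and $r^*$ is not live. The $h$ victims of $w$ and the two assets on $w$ and $r^*$ at time $j^*$ all come from the left after $j_0$. So the net flow into $w$ from $j_1$ to $j_2$ is at least $h+2$.

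Summing (3) over these episodes gives
$$\big(2\Lambda+2-\Phi(j_1)\big)+\Phi(j_2)+7\ell\le6 .$$
All three terms are nonnegative, and an asset in a cell is worth more than $6$. Hence all cells are full at $j_1$ and empty at $j_2$, and every episode in between is clean. The cell contents at quiet times, divided by $U$, form the required walk. ◀

**From a Walk to a Crossing.** We keep the assets of the tank, depot, and buffer packed at their right ends. We first show how to execute a letter.

**Claim 6.** *Suppose that at a quiet time the cells hold $Ux$, where $x$ and $x+u_\sigma$ lie in $\{0,1\}^N$. Suppose that the depot holds at least $\delta_\sigma$ assets and the buffer has room for $D$ more. Then we can send $\delta_\sigma$ assets into the machine so that the cells change to $U(x+u_\sigma)$ and $Z_N(\sigma)-\kappa_\sigma\in[1,D]$ assets enter the buffer. No value is lost.*

*Proof.* The assets march right as a *train*, one vertex per step. Number their slots in the moving train $1,\dots,\delta_\sigma$ from the front. When the surviving front asset is directly behind a full cell, the assets of that cell start marching and take the $U$ slots ahead of it. If a cell must end up full, the last $U$ assets of the train stop in it.

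Proceed along the machine, assuming inductively that all gaps in the train lie between slots $2\lambda$ and $\delta_\sigma-2\lambda$. Each trap first kills the front asset. Each end of the train shifts by at most $\lambda$ slots, so the ends never meet a gap. At the $k$-th trap $(i,\sigma')$, the train thus spans $Z_i(\sigma)-k+1$ slots, including gaps.

- If $\sigma'=\sigma$, this is exactly one window. If $\sigma'>\sigma$, it is less. In both cases the trap fires once.
- If $\sigma'<\sigma$, the trap also kills the first asset arriving after its window. There are fewer than $K$ earlier gaps, so this asset's slot lies between $b_1-2\lambda$ and $b_\sigma-\gamma+4\lambda$. This maintains the assumption. There is no third firing, because $2(b_1-\lambda)>b_S+\lambda+1$.

Hence $\kappa=\kappa_\sigma$ and $z_i=Z_i(\sigma)$ for all $i$. By (1), the loss is zero. ◀

**Claim 7.** *If the CUBE WALK instance has a solution of length $L$, then an asset can reach $t$ using a fleet of size polynomial in $N$, $S$, and $L$.*

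*Proof.* Release one asset from $s$ in every step, so that $r_1$ is live every two steps. Every other asset leaving $r_i$ waits on the following safe vertex until the next one is live on $r_i$. Then both advance, and the second is live on $r_{i+1}$. Consequently, the tank receives one asset exactly every $\theta$ steps. Each arrival starts a *tick*. The throttle also ensures that no step is idle.

We use three operations. A *conversion* turns $\alpha$ tank assets into one depot asset. A *train* crosses the machine. An *emission* turns $\beta$ buffer assets into one asset on $w$. Each takes at most $3n_0$ steps, including repacking and waiting for a quiet time. Each also eliminates an asset, so at most $n_0$ operations are possible between two arrivals. They all fit into one tick.

First fill the buffer, then cells $N,\dots,1$, then the depot, and then the tank. To place one asset behind the first $k$ traps of the machine, collect $k+1$ assets in the depot and march them in. These reload times all exceed $K$, so each trap kills exactly one.

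Let tick $0$ be the tick in which the tank becomes full, so that $\Phi=2\Lambda+2$. Extend the solution by infinitely many copies of the zero letter. In tick $0$ and every later tick, repeatedly apply the first applicable rule.

1. If the buffer holds at least $\beta$ assets, emit.
2. If the depot holds at least $\delta_\sigma$ assets for the next letter $\sigma$, send its train.
3. If the tank holds at least $\alpha$ assets, convert.

These priorities leave enough room in the tank, depot, and buffer, since $\beta+D\le2\beta-\mu$.

Suppose that the $e$-th emission, $e\ge2$, happens in tick $k$ and leaves total value $\Phi'$. It directly follows a train, so it leaves fewer than $D$ assets in the buffer. Thus $\Phi'\le\nu(\mu+D)+2\le\Lambda/2$. No operation loses value, so
$$k=(e-2)\Lambda-2+\Phi'. \tag{4}$$
If $e\ge3$, then $k>0$. In such a tick, the new asset enables a conversion that empties the tank, and this enables a train that empties the depot. Hence $\Phi'=0$ or $\Phi'\ge\alpha$.

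The first emitted asset fires $w$ in tick $0$, and the second arrives during this window. Let each later emitted asset, including the second, wait on $w$ and become its next victim. Then window $e$ starts in tick $(e-1)\Lambda$. By (4), as long as $\Phi'>0$, the $e$-th asset indeed arrives during window $e-1$ and finds $w$ empty.

Once the solution has been executed, the cells are empty. Every further train adds the same number of assets to the buffer, and this number lies between $1$ and $D<\beta$. As $\beta$ is prime, every $\beta$ trains include one after which the buffer holds exactly $\beta$ assets. So within $3\beta$ further trains, some emission $e\ge3$ has $\Phi'=0$.

Take the first such emission. By (4), it happens in tick $(e-2)\Lambda-2$, while asset $e-1$ is still waiting on $w$. The two assets advance together. The first fires $r^*$, and the second reaches $t$. All remaining assets then walk right until they arrive or are eliminated.

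The plan takes $O(\alpha D(n_0+L+\beta))$ ticks and releases $\theta$ assets per tick. ◀

Claims 5 and 7, Lemma 1, and Observation 1 prove the theorem. ∎

**Remark 2.** Suppose that the nonzero $u_\sigma$ are negated indicator vectors of sets. Then CUBE WALK is the NP-hard problem EXACT COVER [3], and $L\le N$ suffices. Claim 7 then needs only a polynomial fleet. So, unless P = NP, the polynomial-time claim for paths in [8] cannot be restored by another algorithm.

## 6 Unit Reload Times

Theorem 1 relies on carefully tuned reload times. We now make all of them equal to one. A trap is then live at time $j$ only if it fired at time $j-1$, so it is never live at two consecutive times.

**Proposition 1.** *A tree with unit reload times can be crossed if and only if its $s$–$t$ path contains no two adjacent traps.*

*Proof.* Let $r,r'$ be consecutive traps on this path. When $r'$ is live for the first time, its occupant and the preceding victim both came from $r$. This would make $r$ live at consecutive times.

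Conversely, suppose that no two traps are adjacent. Two consecutive assets from $s$ get one past the first trap. To pass a later trap, inductively bring two assets past the previous one, letting the first wait for the second directly in front of the trap. ∎

This simplicity does not extend to bounded pathwidth.

**Theorem 2.** *There is a constant $\omega$ such that CROSSING is PSPACE-complete on graphs of pathwidth at most $\omega$, even if every vertex other than $s$ and $t$ is a trap of reload time one.*

*Proof.* We first recast Fact 1 as a puzzle. Token $i\in\{1,\dots,N\}$ has a graph $Q_i$ of *states*, with an *entry* and an *exit*. Some states of $Q_i$ *conflict* with some states of $Q_{i+1}$. Initially, all tokens are absent. A move inserts an absent token at its entry or slides a token along an edge. Tokens may never occupy conflicting states. The goal is to have all tokens at their exits.

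Index the positions of the words $a,b$ by $2,\dots,N$. Let $Q_1$ be a single state without conflicts. For $i\ge2$, let $Q_i$ be the complete graph on $\Sigma$ together with a path $*,\bot,a_i$. Its entry is $*$ and its exit is $b_i$. Both new states *read* as $a_i$, and symbols read as themselves. For $i\ge2$, a state $p$ of $Q_i$ conflicts with a state $p'$ of $Q_{i+1}$ if

- $p=*$, or
- $p\in\Sigma$ and $p'\notin\Sigma$, or
- their readings do not form an arc of $H$.

If $a$ can be turned into $b$, insert the tokens in increasing order, moving each token $i\ge2$ to $\bot$ at once. Move them to $a_i$ in decreasing order, and then follow the changes of the word.

Conversely, consider the last insertion among tokens $2,\dots,N$ in a solution. By the first rule, it inserts token $N$. By the second, none of these tokens is then in $\Sigma$. So they read $a$, and from then on they always read an $H$-word. The puzzle is therefore PSPACE-hard. Note that no two exits conflict.

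**Construction.** Number the conflicts involving $Q_i$ from $1$ to $k_i$. The neighbors of $s$ are called *feeders*. There is one feeder for each conflict. There are further feeders $x_{i,0}$ and $f_{i,0},\dots,f_{i,k_i}$ for each $i$, and a feeder $c_0$. Let $F$ be the number of feeders and put $L=8F+2$.

*Track* $i$ is obtained from $Q_i$ by replacing each edge by a path of $4L$ edges. We add a *tail* $x_{i,1},\dots,x_{i,L}$ that leads from $x_{i,0}$ to the entry. The *collector* is a path $c_0,c_1,\dots,c_N,t$, where $c_i$ is adjacent to the exit of track $i$.

When measuring the distance to a state along its track, we identify the tail with the entry and the collector with the exit. A vertex is *near* a state if this distance is at most $2L$. A track vertex *pays for* a state if the distance is at most $3L$.

Each vertex $v$ of track $i$ gets a *supply line* $f_{i,0},g_1,\dots,g_{k_i},v$, with new inner vertices. If $v$ pays for the state of $Q_i$ in the $h$-th conflict, join $g_h$ to that conflict's feeder. Otherwise, join $g_h$ to $f_{i,h}$.

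Delete the states of track $i$ and the boundedly many feeders that serve it. What remains of this track and its supply lines are paths with pendant paths. Apart from $s$, only conflict feeders and collector edges link different tracks, and they link consecutive ones. Sweeping the tracks in order therefore gives a path decomposition of constant width.

**Intuition.** An asset can survive on a track only by being replaced over and over. The replacements exhaust the feeders of every conflict it pays for.

**Correctness.** An *event* is a pair $(v,j)$ such that $v$ is live at time $j$. If $v$ is not a feeder, the event has two *parents*. These are the events that supplied the victim and the live asset. They occur at times $j-2$ and $j-1$, on distinct vertices in the closed neighborhood of $v$. Every event is a parent of at most one event, which is determined by the next move of its asset.

**Claim 8.** *At most $2F$ events occur at any one time.*

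*Proof.* Let $n_j$ count the events at time $j$. At time $j$, the traps hold $n_j$ live assets and at least $n_{j+1}$ victims. At most $F$ of these have just left $s$, so $n_j+n_{j+1}\le n_{j-1}+F$. If $n_j>2F$, then $n_{j-1}>F$. Two consecutive terms above $F$ force the preceding term above $F$. This contradicts $n_0=0$. ◀

Suppose that an asset reaches $t$, and fix an event $(c_N,j^*)$. Trace the *lineage* of token $i$ backwards from it, choosing parents as follows.

- On $c_h$ with $h>i$, choose a parent outside track $h$.
- On $c_i$, choose a parent that is not on $c_{i-1}$.
- On a vertex of track $i$, choose a parent that is not on its supply-line neighbor.

Each rule excludes one vertex, so a choice exists. The lineage stays on track $i$ and $c_i,\dots,c_N$ until it stops at $x_{i,0}$.

The *position* of token $i$ at time $j\le j^*$ is the vertex of its latest lineage event up to time $j$. The token is *present* from the time its position leaves the tail for good.

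**Claim 9.** *Two present tokens are never near conflicting states.*

*Proof.* Suppose that at time $j$, tokens $i$ and $i+1$ are near conflicting states $p$ and $p'$. Then $i\ge2$. Let $f$ be the feeder of this conflict, and let $I=\{j-L+1,\dots,j\}$.

Both lineages have traversed their tails, so they began before $I$. Each has at least $L/2$ events in $I$. Call these events *marked*. They lie on track vertices paying for $p$ or $p'$, or on $c_2,\dots,c_N$. One of $p,p'$ is not an exit. The corresponding lineage stays on its own track during $I$, and the other lineage never visits that track. So there are at least $L$ distinct marked events.

Let $W$ contain all track vertices and $c_1,\dots,c_N$. For each supply line with an inner vertex adjacent to $f$, add the part from that vertex to the track. Apart from the vertices $x_{h,1}$, every vertex of $W$ has at most one neighbor outside $W\cup\{f,t\}$. The vertices of marked events have none.

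Let $X$ be the closure of the marked events under taking parents that lie on $W$ at times in $I$. Every event of $X$ is reached from one of the two current positions by fewer than $L$ steps inside $W$. Hence none lies on a vertex $x_{h,1}$. It follows that every event of $X$ has a parent on $W\cup\{f\}$, and every marked event has two.

This gives at least $|X|+L$ distinct parents on $W\cup\{f\}$. At most $|X|$ of them belong to $X$. At most $L/2$ lie on $f$ at times in $I$. All others occur at time $j-L$ or $j-L-1$, so there are at most $4F$ of them by Claim 8. Thus $L\le L/2+4F$, a contradiction. ◀

Let $R_i(j)$ be the set of states near a present token $i$ at time $j$. It is a single state or the two ends of an edge of $Q_i$, and it meets $R_i(j+1)$. It consists of the entry when the token becomes present, and of the exit at time $j^*$.

For each $j<j^*$ in turn, insert the newly present tokens. Then slide the tokens one at a time, within $R_i(j)$, into $R_i(j)\cap R_i(j+1)$. By Claim 9, this solves the puzzle.

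Conversely, take a solution of the puzzle. We prescribe events together with their parents. Token $i$ starts with an event on $x_{i,0}$ at an even time, and has an event at every subsequent even time. It stays on its vertex or advances one edge, walking along the tail and the track as the solution dictates. We perform the puzzle moves one by one, with pauses of more than $2\max_i k_i$ steps.

The parents of a track event $(v,j)$ are the token's previous event and an event at time $j-1$ on the supply-line neighbor of $v$. The parents of $(g_h,j')$ are an event at time $j'-2$ on its predecessor in the line and an event at time $j'-1$ on the feeder joined to it.

When all tokens are at their exits at an even time $J$, add the events $(c_i,J+2i+1)$ for $0\le i\le N$. For $i\ge1$, the parents are the previous collector event and the event of token $i$ at time $J+2i$, which is that token's last.

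On each vertex, all prescribed events have the same parity. A track event at time $j$ uses its $h$-th feeder at time $j-2-2(k_i-h)$. Hence an event could be prescribed twice only if two tokens paid for conflicting states within $2\max_i k_i$ steps. This does not happen. During one move and the pauses around it, tokens pay only for their states before and after that move.

To realize the events, send two consecutive assets from $s$ for each feeder event. Move the asset of each parent to the vertex of its child. By induction on time, all prescribed events occur, and the last asset moves from $c_N$ to $t$. The event times form an interval, so no step is idle. Membership in PSPACE is Observation 1. ∎

## 7 Limits of Certification and Approximation

**Corollary 1.** *Let $m$ be written in binary, and restrict the environments as in Theorem 1 or as in Theorem 2.*

1. *ROUTING PLAN is PSPACE-complete, even for $k=1$.*
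2. *Unless NP = PSPACE, its yes-instances have no certificates of polynomial size that can be checked in polynomial time.*
3. *Unless P = PSPACE, no polynomial-time algorithm approximates the maximum number of survivors within any finite factor.*

*Proof.* Solvable instances of CUBE WALK and of the puzzle have solutions of at most exponential length. The plans above therefore use at most $2^{p}$ assets, where $p$ is a fixed polynomial in the instance size. Set $m=2^p$. Surplus assets walk toward $t$ one at a time, until they arrive or are eliminated. For unsolvable instances, no fleet has a survivor. Hence it is PSPACE-hard to distinguish a positive optimum from zero. Together with Observation 1, this gives all three statements. ∎

## 8 Conclusions

We showed that deciding whether a hostile environment can be crossed is PSPACE-complete. This holds on paths with unary reload times, and on graphs of bounded pathwidth with unit reload times. Unless NP = PSPACE, membership of ROUTING PLAN in NP thus depends on listing the assets individually. The fleets in our plans can be exponentially large, so the results concern feasibility and do not describe environments in which most assets survive.

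Our paths use large reload times, and our unit-reload graphs have vertices of large degree. It remains open whether CROSSING is tractable on paths with bounded reload times, and how hard it is with unit reload times and bounded degree. Both constructions also use many traps. Their number is a natural parameter for future algorithms.
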